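\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{proposition}[defin]{Proposition}
\theoremstyle{definition}\newtheorem{remark}[defin]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}\newcommand{\de}{\mathrm d}\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Growth by jumps of quasistatic cracks with fractional dimension}
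\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the antiplane cracks of dimension $\alpha\in(1,2)$ in the collections constructed by Dal Maso and Morandotti never grow continuously.
Whatever the load, the points visited by the tip form a set of dimension at most $\alpha-\delta$, so that almost all of the new crack is created by jumps.
The same holds along every prescribed self-similar path and, in planar isotropic elasticity, along the von Koch curve.
In these two cases the energy release rate per unit $\alpha$-dimensional measure vanishes almost everywhere.
\end{abstract}
\maketitle

\noindent{\bf 2020 MSC:} Primary 74R10, Secondary 49J45, 28A80, 30C85.

\tableofcontents

\section{Introduction}
According to Griffith's criterion, a smooth crack can advance continuously as long as the energy it releases per unit length equals the toughness of the material.
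Fractal fracture mechanics transfers this criterion to cracks of dimension $\alpha\in(1,2)$, with an $\alpha$-dimensional measure in place of length \cite{Bor,Mos}.
The stress singularity of order $r^{(\alpha-2)/2}$ attributed to such cracks is derived from this balance.
The derivation presupposes that a fractal crack is able to release energy in proportion to its measure.

Rigorous models, in the variational framework of \cite{FM}, were proposed by Racca and Toader \cite{RT} for a prescribed path and by Dal Maso and Morandotti \cite{DMM} for an unknown one.
The collections of cracks constructed in \cite{DMM} consist of the arcs
\[
K=(\psi+R\gamma)[0,a].
\]
Here $\gamma$ is a fixed bi-H\"older curve parametrized by the Hausdorff measure $\cH^\alpha$, $R$ is an orthogonal matrix, and $\psi$ is any function with a given Lipschitz constant $L>0$.
A prescribed path corresponds to $L=0$.
Both papers establish the existence of an evolution $t\mapsto K(t)$ which is irreversible, globally stable, and energy balanced.
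They do not decide whether the crack ever advances continuously, which is the regime where Griffith's criterion has a meaning.

The purpose of this paper is to show that it does not.
We consider the following cases:
\begin{itemize}
\item[(i)] antiplane shear, $L>0$, and $\gamma$ arbitrary;
\item[(ii)] antiplane shear, $L\ge0$, and $\gamma$ self-similar;
\item[(iii)] planar isotropic elasticity, $L\ge0$, and $\gamma$ the von Koch curve.
\end{itemize}
Our main result (Theorem \ref{main}) is that, for every domain and every time-dependent load, the positions occupied by the tip form a set of dimension at most $\alpha-\delta$, with $\delta>0$ independent of the domain and of the load.
In particular, $t\mapsto\cH^\alpha(K(t))$ is a pure jump function.
In cases (ii) and (iii) this is not an effect of global minimization: the energy release rate is zero $\cH^\alpha$-almost everywhere, and the energy inequality alone excludes continuous growth (Theorem \ref{rate}).

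The proof is by blow-up.
If the set of tips were too large, we would find an unbounded curve along which the released energy is \emph{exactly} the increment of the parameter.
We call such a curve critical.
In the antiplane case this means that it is parametrized by half-plane capacity, so that the displacement evolves by Loewner's equation.
The driving function is Lipschitz on no interval, and therefore it cannot satisfy any nontrivial analytic identity (Lemma \ref{rough}).
Such an identity comes from the optimality of $\psi$ in case (i), and from the comparison of two different surroundings of the same arc in case (ii).
The perturbation $\psi$ disappears in the blow-up, but its effect on the energy of an extension of measure $h$ has order $h^{2-1/\alpha}$.
This dominates the typical error $h^{3/2}$ in the energy balance precisely because $\alpha<2$.
In case (iii) conformal maps are not available, and we prove instead that the energy decays too fast at a point around which the von Koch curve spirals.

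As far as we know, no result of this kind is available for fractal cracks.
Growth by finite steps is a postulate in the theory of \cite{WY}, while the jumps found in \cite{DMT2} concern a straight crack and are caused by plasticity.
Blow-up methods for the energy release rate of nonsmooth cracks of finite length were developed in \cite{BCL,CL}, and we follow these papers and \cite{Ch,DMT} in using the harmonic conjugate and the Airy function.
For an arbitrary connected crack in planar elasticity, the monotonicity formula of \cite{LLN} corresponds to an energy of order $r$ in disks of radius $r$; we need an exponent larger than $\alpha$.
Loewner's equation was applied to antiplane cracks in \cite{Ole}.
The idea of comparing different surroundings of the same piece comes from the study of harmonic measure on Cantor sets \cite{Car,Vol}.

Section \ref{prel} contains the statements.
The blow-up is carried out in Sections \ref{conv} and \ref{evol}, for both kinds of elasticity at once.
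Sections \ref{scalar} and \ref{linel} show that its limit cannot exist.
We leave open the prescribed paths which are not self-similar, and the planar case for general curves.

\section{Preliminaries and main results}\label{prel}
Throughout the paper $\Omega\subset\R^2$ is a bounded Lipschitz domain and $\partial_D\Omega$ is a relatively open subset of $\partial\Omega$.
An index $k$ distinguishes the two models.
In the antiplane case, $k=1$, the displacement $u$ is scalar, $Eu:=\nabla u$, and $\C$ is the identity.
In the planar case, $k=2$, $u$ takes values in $\R^2$, $Eu$ is its symmetrized gradient, and $\C$ is a constant, isotropic, positive definite elasticity tensor.
For square integrable strains we set $\langle e,e'\rangle_U:=\int_U\C e\cdot e'\,\de x$, with norm $\|\cdot\|_U$, and we omit $U$ when $U=\Omega$.

\begin{defin}[Displacements and elastic energy]
Let $K\subset\overline\Omega$ be compact with zero area and let $w\in H^1(\Omega)$.
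We denote by $\cA(w,K)$ the set of all $u\in L^2_\loc(\Omega\setminus K)$ with $Eu\in L^2(\Omega\setminus K)$ and $u=w$ on $\partial_D\Omega\setminus K$, and we set
\[
\cE(w,K):=\min\{\tfrac12\|Eu\|^2:u\in\cA(w,K)\}.
\]
\end{defin}
These functions $u$ are of class $H^1$ near every point of $\overline\Omega\setminus K$ (see \cite[Section 2 and Proposition 7.1]{DMM}), so the trace is well defined.
Let $V(K):=\{Eu:u\in\cA(0,K)\}$, let
\[
Y(K):=\{e\in V(\emptyset)^\perp:e=0\text{ in a neighborhood of }K\},
\]
and let $P_K$ be the orthogonal projection onto the closure of $Y(K)$.
We check in Proposition \ref{dual} that $V(K)=Y(K)^\perp$.
Hence the minimum is attained, the equilibrium strain is $P_KEw$, and
\begin{equation}\label{pyth}
\cE(w,K)-\cE(w,K')=\tfrac12\|(P_K-P_{K'})Ew\|^2\qquad\text{if }K\subset K'.
\end{equation}

Let $\alpha\in(1,2)$.
As in \cite[Section 3]{DMM}, we fix $\gamma\colon[0,\ell]\to\R^2$ such that $\gamma(0)=0$ and, for $0\le s\le s'\le\ell$,
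\[
c_\gamma(s'-s)^{1/\alpha}\le|\gamma(s')-\gamma(s)|\le C_\gamma(s'-s)^{1/\alpha},\qquad\cH^\alpha(\gamma[s,s'])=s'-s.
\]
We call $\gamma$ \emph{self-similar} if $[0,\ell]$ is the union of $J\ge2$ nonoverlapping intervals $A_j[0,\ell]$, with $A_j$ affine and nonconstant, and $\gamma\circ A_j=S_j\circ\gamma$ for some similarities $S_j$ of the plane.

\begin{defin}[Admissible cracks]
Let $0\le L\le\frac12c_\gamma\ell^{-1+1/\alpha}$.
The collection $\cK_L(\gamma)$ consists of the sets $(\psi+R\gamma)[0,a]$ contained in $\overline\Omega$, where $0\le a\le\ell$, $R$ is orthogonal, and $\psi\colon[0,\ell]\to\R^2$ is $L$-Lipschitz with $\psi(0)=0$.
\end{defin}
The largest $L$ gives the collection $\cK(\gamma)$ of \cite{DMM}.
Every $\Gamma=\psi+R\gamma$ satisfies
\begin{equation}\label{bih}
c_0|s'-s|^{1/\alpha}\le|\Gamma(s')-\Gamma(s)|\le C_0|s'-s|^{1/\alpha},
\end{equation}
with $c_0:=c_\gamma/2$ and $C_0:=2C_\gamma$, and $\cH^\alpha(\Gamma[s,s'])=s'-s$ by \cite[Lemma 3.4]{DMM}.
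Every nondegenerate subarc of a curve satisfying \eqref{bih} has Hausdorff dimension $\alpha$.

\begin{defin}[Quasistatic evolution]\label{qse}
Let $w\in AC([0,T];H^1(\Omega))$.
A function $K\colon[0,T]\to\cK_L(\gamma)$, with total energy $\cE^{\rm tot}(t):=\cE(w(t),K(t))+\cH^\alpha(K(t))$, is a \emph{quasistatic evolution} if the following hold for $0\le t\le t'\le T$:
\begin{itemize}
\item[(a)] (irreversibility) $K(t)\subset K(t')$;
\item[(b)] (global stability) $\cE^{\rm tot}(t)\le\cE(w(t),\hat K)+\cH^\alpha(\hat K)$ whenever $K(t)\subset\hat K\in\cK_L(\gamma)$;
\item[(c)] (energy balance) $\cE^{\rm tot}(t')=\cE^{\rm tot}(t)+\int_t^{t'}\langle P_{K(\tau)}Ew(\tau),E\dot w(\tau)\rangle\,\de\tau$.
\end{itemize}
\end{defin}
This is the notion of \cite{DMM}, written without the displacement; for existence see \cite[Theorems 2.7 and 6.4, Proposition 3.3]{DMM}.
If (a) holds, we write $K(T)=\Gamma[0,a]$ with $\Gamma=\psi+R\gamma$.
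Since $K(t)$ is a continuum in this arc and contains $\Gamma(0)$,
\[
K(t)=\Gamma[0,s(t)],\qquad\text{where }s(t):=\cH^\alpha(K(t)).
\]
We set $\Sigma:=s([0,T])$ and we call $\Gamma(\Sigma)$ the \emph{set of tips}.
The nondecreasing function $s$ is a \emph{pure jump function}, that is, its increments are the sums of its jumps, if and only if $\Sigma$ is Lebesgue negligible.

We can now state our results.
The cases (i)--(iii) are those listed in the Introduction.

\begin{theorem}\label{main}
In each of the cases {\rm(i)--(iii)} there exists $\delta>0$, depending only on $\gamma$, $L$, and $\C$, such that the set of tips of every quasistatic evolution has Hausdorff dimension at most $\alpha-\delta$.
In particular, $t\mapsto\cH^\alpha(K(t))$ is a pure jump function, and it is constant on every interval on which it is continuous.
\end{theorem}

\begin{theorem}\label{rate}
In cases {\rm(ii)} and {\rm(iii)}, for every $(\psi+R\gamma)[0,a]\in\cK_L(\gamma)$ and every $w\in H^1(\Omega)$,
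\begin{equation}\label{zero}
\frac{\de}{\de s}\cE(w,(\psi+R\gamma)[0,s])=0\qquad\text{for a.e. }s\in(0,a).
\end{equation}
Moreover, $t\mapsto\cH^\alpha(K(t))$ is a pure jump function for every $K\colon[0,T]\to\cK_L(\gamma)$ which satisfies {\rm(a)} and the inequality $\le$ in {\rm(c)}, whether or not it satisfies {\rm(b)}.
\end{theorem}

\begin{remark}
All the competitors we use have the same matrix $R$ as $K(T)$.
Thus, for $L=0$, the results also apply when the admissible cracks are just the arcs $\gamma[0,a]$.
\end{remark}

\section{Convergence of stress functions}\label{conv}
In this section we describe a growing crack near its tip by means of scalar potentials, and we prove a compactness theorem for them.
We write $B_r:=B_r(0)$ and
\[
\Lambda v:=\nabla^\perp v\quad\text{if }k=1,\qquad\Lambda v:=\C^{-1}\operatorname{cof}\nabla^2v\quad\text{if }k=2.
\]
The norms $\|\Lambda v\|_U$ and $\|\nabla^kv\|_{L^2(U)}$ are equivalent.
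In a disk, a strain $e\in L^2$ satisfies $\operatorname{div}\C e=0$ if and only if $e=\Lambda v$ with $v\in H^k$.
By isotropy, $\langle\Lambda v,\Lambda\eta\rangle$ is invariant under isometries of the plane, and it is a fixed positive multiple of $\int\nabla^kv\cdot\nabla^k\eta$ when $\eta$ has compact support.

Let $F$ be relatively closed in an open set $U$.
We say that $v\in H^k_\loc(U)$ \emph{vanishes on} $F$ if $\eta v\in H^k_0(U\setminus F)$ for all $\eta\in C_c^\infty(U)$.
It is a \emph{solution for} $F$ if, in addition, $\Delta^kv=0$ in $U\setminus F$.
If $v$ vanishes on $F$ in $B_r(x)$ and $F$ meets every circle $\partial B_{r'}(x)$, $r'<r$, the Poincar\'e inequality on these circles gives
\begin{equation}\label{hardy}
\int_{B_r(x)}\frac{|\nabla^jv(y)|^2}{|y-x|^{2(k-j)}}\,\de y\le C\int_{B_r(x)}|\nabla^kv|^2\,\de y,\qquad0\le j<k.
\end{equation}

\begin{defin}[Local family]
Let $0<\rho\le+\infty$ and $\lambda:=(\rho/c_0)^\alpha$.
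A \emph{local family of radius $\rho$} consists of a curve $\Gamma\colon(-\lambda,\lambda)\to\R^2$ satisfying \eqref{bih} with $\Gamma(0)=0$, a nondecreasing function $\cR$ on $[0,\lambda)$ with $\cR(0)=0$, and functions $v_s\in H^k(B_\rho)$ (or $H^k_\loc(\R^2)$, if $\rho=+\infty$), such that for $0\le s\le s'<\lambda$:
\begin{enumerate}
\item $v_s$ is a solution for $F_s:=\Gamma(-\lambda,s]$ in $B_\rho$;
\item $\|\Lambda(v_s-v_{s'})\|^2_{B_\rho}\le2(\cR(s')-\cR(s))$;
\item $\langle\Lambda(v_s-v_{s'}),\Lambda(\chi v_s)\rangle_{B_\rho}=2(\cR(s')-\cR(s))$ for every $\chi\in C_c^\infty(B_\rho)$ equal to $1$ near $\Gamma[s,s']$;
\item $\cR(s)\le2s$.
\end{enumerate}
We set $N(r):=\int_{B_r}|\nabla^kv_0|^2\,\de x$.
The family is \emph{critical} if $\rho=+\infty$, $\cR(s)=s$, and $N(r)/r^\alpha$ is bounded.
A \emph{critical curve} is the curve of a critical family.
\end{defin}

The \emph{rescaling} of a local family by $r>0$ is the local family of radius $\rho/r$ given by
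\[
r^{-1}\Gamma(r^\alpha s),\qquad r^{-\alpha}\cR(r^\alpha s),\qquad r^{1-k-\alpha/2}v_{r^\alpha s}(rx).
\]
It divides all energies by $r^\alpha$.

\begin{lemma}\label{local}
Let $\Gamma=\psi+R\gamma$, $K_s:=\Gamma[0,s]$, $K_a\subset\overline\Omega$, and $w\in H^1(\Omega)$.
Let $s_0\in(0,a)$ and $\rho>0$ satisfy $\lambda\le\min\{s_0,a-s_0\}$ and $B':=B_{2C_0\rho/c_0}(\Gamma(s_0))\subset\Omega$.
Translate $\Gamma(s_0)$ to the origin.
Then there are functions $v_s$, with $\Lambda v_s=P_{K_{s_0+s}}Ew$ in $B_\rho$, which satisfy {\rm(1)--(3)} for the curve $\Gamma(s_0+\cdot)$ and for
$\cR(s):=\cE(w,K_{s_0})-\cE(w,K_{s_0+s})$.
\end{lemma}
\begin{proof}
Let $e_s:=P_{K_{s_0+s}}Ew$ and let $e^j\in Y(K_{s_0+s})$ converge to $e_s$.
In $B'$ we have $e^j=\Lambda\phi_j$.
By \eqref{bih}, the arc $\Gamma[s_0-\lambda,s_0+s]$ lies in $B'$ and contains $K_{s_0+s}\cap B_\rho$.
Near this connected set $\phi_j$ is a polynomial of degree less than $k$, which we may take to be zero.
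By \eqref{hardy}, $\phi_j$ converges in $H^k(B_\rho)$ to a function $v_s$ which vanishes on $F_s$.
If $\eta\in C_c^\infty(B_\rho\setminus F_s)$, then $\Lambda\eta\in Y(K_{s_0+s})$, so that $\langle e_s,\Lambda\eta\rangle=\langle Ew,\Lambda\eta\rangle=0$.
This proves (1), and (2) follows from \eqref{pyth}.

For $\chi$ as in (3), $e^j-\Lambda(\chi\phi_j)$ belongs to $Y(K_{s_0+s'})$, and is therefore orthogonal to $e_s-e_{s'}$.
Hence $\langle e_s-e_{s'},\Lambda(\chi v_s)\rangle=\langle e_s-e_{s'},e_s\rangle=\|e_s-e_{s'}\|^2$, which is (3).
\end{proof}

\begin{theorem}\label{comp}
Let $(\Gamma_n,\cR_n,v^n)$ be local families of finite radii $\rho_n\to+\infty$.
Assume that $N_n(\rho_n)/\rho_n^2\to0$ and that $\cR_n(s)\to s$ for every $s\ge0$.
Then there is a critical family $(\Gamma,v)$ such that, along a subsequence, $\Gamma_n\to\Gamma$ locally uniformly and $v^n_{s_n}\to v_s$ strongly in $H^k_\loc(\R^2)$ whenever $0\le s_n\to s$.
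\end{theorem}

The proof requires two lemmas.
For $k=1$ the first one is a version of \v Sver\'ak's theorem \cite{Sv}.

\begin{lemma}\label{sver}
Let $\Gamma_n$ be the curves of local families of radii $\rho_n\to+\infty$, with $\Gamma_n\to\Gamma$ locally uniformly, and let $s\ge0$.
Let $v_n$ be solutions for $F^n_s$ in $B_{\rho_n}$, bounded in $H^k_\loc(\R^2)$.
Then a subsequence converges strongly in $H^k_\loc(\R^2)$ to a solution for $F_s=\Gamma(-\infty,s]$.
\end{lemma}
\begin{proof}
Let $v$ be a weak limit.
By \eqref{bih}, $F^n_s\to F_s$ locally in the Hausdorff metric, so $\Delta^kv=0$ outside $F_s$.
Fix $\eta\in C^\infty_c(\R^2)$ and let $F^\eps$ be the $\eps$-neighborhood of $F_s$.
For large $n$ we cover $F^\eps\cap\operatorname{supp}\eta$, with bounded overlap, by disks of radius $4\eps$ centered on $F^n_s$.
From \eqref{hardy} we obtain in the limit
\[
\int_{F^\eps\cap\operatorname{supp}\eta}|\nabla^jv|^2\,\de x\le C\eps^{2(k-j)},\qquad0\le j<k.
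\]
Let $\chi_\eps$ be $0$ near $F_s$ and $1$ outside $F^\eps$, with $|\nabla^j\chi_\eps|\le C\eps^{-j}$.
Then $\chi_\eps\eta v$ is bounded in $H^k_0(\R^2\setminus F_s)$ and tends to $\eta v$ almost everywhere.
Thus $v$ vanishes on $F_s$.

It follows that $\int\nabla^kv_n\cdot\nabla^k(\eta v_n)=0=\int\nabla^kv\cdot\nabla^k(\eta v)$.
The terms containing derivatives of $\eta$ converge by Rellich's theorem.
Hence $\int\eta|\nabla^kv_n|^2\to\int\eta|\nabla^kv|^2$, and the convergence is strong.
\end{proof}

\begin{lemma}\label{growth}
There is a constant $C_*$ such that every local family of finite radius satisfies
$N(r)\le C_*\big(r^\alpha+(r/\rho)^2N(\rho)\big)$ for $0<r\le\rho$.
\end{lemma}
\begin{proof}
Let $M(r):=N(r)/(r^\alpha+(r/\rho)^2N(\rho))$.
If the statement is false, there are families and radii $\bar r_n$ with $M_n(\bar r_n)\to+\infty$.
Let $r_n$ maximize $M_n$ on $[\bar r_n,\rho_n]$.
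After rescaling we may assume $r_n=1$.
Since $M_n(1)\le\min\{\rho_n^2,N_n(1)\}$, both $\rho_n$ and $N_n(1)$ tend to $+\infty$.
By maximality, $N_n(r)\le r^2N_n(1)$ for $1\le r\le\rho_n$.

Passing to a subsequence, $\Gamma_n\to\Gamma$.
By \eqref{hardy} and Lemma \ref{sver}, we may also assume that $v_0^n/\sqrt{N_n(1)}$ converges strongly to a solution $v$ for $F_0$, with $\int_{B_1}|\nabla^kv|^2=1$.
By (2), (4), and \eqref{hardy}, $v_1^n/\sqrt{N_n(1)}$ has the same limit, so $v$ vanishes on $F_1$.
Now $v$ is real analytic in the connected open set $\R^2\setminus F_0$, and \eqref{hardy} shows that it is zero at every point of $\Gamma(0,1]$.
This set has dimension $\alpha>1$.
Therefore $v=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
By Lemma \ref{growth}, (2), (4), and \eqref{hardy}, $v^n_s$ is bounded in $H^k_\loc$ for every $s$.
The Arzel\`a--Ascoli theorem and Lemma \ref{sver} give a subsequence along which $\Gamma_n$ converges and $v^n_s$ converges strongly for rational $s$.
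Since the monotone functions $\cR_n$ converge locally uniformly, (2) and \eqref{hardy} extend the convergence to all $s_n\to s$.
Property (1) passes to the limit by Lemma \ref{sver}, (2) by lower semicontinuity, and (3) by strong convergence.
Lemma \ref{growth} gives $N(r)\le C_*r^\alpha$.
\end{proof}

\begin{remark}\label{closed}
Let $\Gamma$ be critical and $s\ge0$.
By (2), the energy of $v_s$ in $B_\rho(\Gamma(s))$ is $o(\rho^2)$ as $\rho\to+\infty$, so Lemma \ref{growth} gives the upper bound in
\begin{equation}\label{two}
c\,r^\alpha\le\int_{B_r(\Gamma(s))}|\nabla^kv_s|^2\,\de x\le C_*r^\alpha\qquad\text{for all }r>0.
\end{equation}
For the lower bound, note that (2) and (3) imply $2(s'-s)\le\|\Lambda(\chi v_s)\|^2_{\R^2}$.
Take $s'=s+(r/4C_0)^\alpha$, let $\chi$ be a cut-off function between $B_{r/2}(\Gamma(s))$ and $B_r(\Gamma(s))$, and use \eqref{hardy}.

In particular, $r^{-1}R(\Gamma(s+r^\alpha\,\cdot)-\Gamma(s))$ is critical for all $r>0$ and $R$ orthogonal.
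By Theorem \ref{comp}, locally uniform limits of critical curves are critical.
\end{remark}

A \emph{tangent curve} of $\gamma$ is a locally uniform limit of curves $r_n^{-1}R_n(\gamma(s_n+r_n^\alpha\,\cdot)-\gamma(s_n))$ whose domains invade $\R$.
If $\gamma$ is self-similar and $p=j_1\dots j_m$ is a word, we set $A_p:=A_{j_1}\circ\dots\circ A_{j_m}$ and define $S_p$ likewise.
The ratio of $S_p$ is $|A_p'|^{1/\alpha}$.
We call $p$ \emph{interior} if $A_p$ is increasing and $A_p[0,\ell]\subset(0,\ell)$.
In this case $\gamma$ has a unique extension $\Gamma^p\colon\R\to\R^2$ with $\Gamma^p\circ A_p=S_p\circ\Gamma^p$.
It satisfies \eqref{bih} and is parametrized by $\cH^\alpha$.

\begin{lemma}\label{periodic}
If $\gamma$ is self-similar and has a critical tangent curve $\Gamma$, then $\Gamma^p$ is critical for every interior word $p$.
\end{lemma}
\begin{proof}
Each interval $[s_n,s_n+r_n^\alpha]$ contains an interval $A_{q_n}[0,\ell]$ of comparable length.
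Appending a letter if necessary, we may assume that $A_{q_n}$ is increasing.
In the limit we find an increasing affine map $A\colon[0,\ell]\to[0,1]$ and a similarity $S$ of ratio $(A')^{1/\alpha}$ with $\Gamma\circ A=S\circ\gamma$.
The curve $S_p^{-m}\circ S^{-1}\circ\Gamma\circ A\circ A_p^m$ coincides with $\Gamma^p$ on $A_p^{-m}[0,\ell]$, and these intervals invade $\R$.
We conclude by Remark \ref{closed}.
\end{proof}

\section{Quasistatic evolution}\label{evol}
In this section we reduce Theorems \ref{main} and \ref{rate} to the nonexistence of certain critical families.
Let $\varphi(s):=\max\{0,\min\{1,s,4-s\}\}$ for $s\in\R$.
For a Lipschitz vector field $X$ with compact support we set
\[
\cT(v,X):=\int_{\R^2}\big(\tfrac12|\nabla v|^2\operatorname{div}X-\nabla^\perp v\cdot(\nabla X)\nabla^\perp v\big)\,\de x.
\]

\begin{defin}[Stationary family]
Let $k=1$.
A critical family is \emph{stationary} if there is a unit vector $\nu$ such that $\cT(v_s,\Phi\nu)=0$ for every $s\in[5,6]$ and every Lipschitz function $\Phi\colon\R^2\to\R$ with compact support satisfying $\Phi\circ\Gamma=\varphi$.
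\end{defin}

\begin{proposition}\label{blow}
Fix $\gamma$, $L$, and $\C$.
Suppose that there are quasistatic evolutions, possibly in different domains and with different loads, whose sets of tips have dimension arbitrarily close to $\alpha$.
Then there is a critical family whose curve is a tangent curve of $\gamma$.
If $k=1$ and $L>0$, this family can be chosen to be stationary.
\end{proposition}

The scales of the blow-up are selected by the following variant of the usual estimate for the dimension of porous sets.
We fix $\kappa$ with $\frac32-\frac1\alpha<\kappa<1$, which is possible since $\alpha<2$.

\begin{lemma}\label{count}
For every $\eps>0$ there is $\delta=\delta(\eps,L,\kappa)>0$ with the following property.
Let $I_0$ be a compact interval, let $\psi\colon I_0\to\R^2$ be $L$-Lipschitz, let $m\colon I_0\to\R$ be nondecreasing, and let $\Sigma\subset I_0$ have Hausdorff dimension larger than $1-\delta$.
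Then there are arbitrarily short intervals $I\subset I_0$ such that
\begin{itemize}
\item[(A)] $\Sigma$ meets every closed subinterval of $I$ of length $\eps|I|$;
\item[(B)] $|\psi(s')-\psi(s)-(s'-s)\xi_I|\le\eps|I|$ for $s,s'\in I$, where $\xi_I$ is the mean of $\psi'$ on $I$;
\item[(C)] the increment of $m$ on $I$ is at most $|I|^\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix an integer $M\ge2+(2+4L)/\eps$ and divide $I_0$ repeatedly into $M$ equal closed intervals.
To each interval $I$ so obtained we assign the weight $Z(I):=|I|(1+L^2-|\xi_I|^2)$, which lies between $|I|$ and $(1+L^2)|I|$.
Summing over the children $I'$ of $I$,
\[
\sum_{I'}Z(I')=Z(I)-|I|\,\sigma_I^2,\qquad\sigma_I^2:=\frac1M\sum_{I'}|\xi_{I'}-\xi_I|^2.
\]
If $\sigma_I\le1/M$, then $\psi$ differs from its affine interpolant on $I$ by at most $(1+2L)|I|/M$, and (B) holds.
If all children meet $\Sigma$, then (A) holds.
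Thus, if (A) or (B) fails, the total weight of the children which meet $\Sigma$ is at most $\theta Z(I)$, with $\theta:=1-M^{-2}(1+L^2)^{-1}$.

Suppose that all sufficiently short intervals violate one of the three conditions.
Those of generation $j$ which violate (C) have total length at most $CM^{-j(1-\kappa)}$.
Distinguishing whether or not an ancestor of generation at least $j$ violates (C), we see that the intervals of generation $2j$ which meet $\Sigma$ have total length at most $C(M^{-j(1-\kappa)}+\theta^j)$.
Hence $\dim\Sigma\le1-\delta$, with $\delta>0$ depending only on $M$, $\theta$, and $\kappa$.
\end{proof}

Consider now $K(\cdot)$ satisfying (a) and the inequality $\le$ in (c).
We write $P_s:=P_{\Gamma[0,s]}$ and $f(t):=Ew(t)$.
For each $s\in\Sigma$ we choose a time $t_s$ with $s(t_s)=s$.
We set $m(s):=\int_0^{t_s}\|\dot f\|\,\de\tau$ and extend $m$ to a nondecreasing function on $[0,a]$.
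If $s<s'$ belong to $\Sigma$, we subtract from the energy inequality on $[t_s,t_{s'}]$ the integral of the identity $\frac{\de}{\de\tau}\frac12\|P_{s'}f\|^2=\langle P_{s'}f,\dot f\rangle$.
This gives
\begin{equation}\label{ineq}
s'-s\le\tfrac12\|(P_s-P_{s'})f(t_s)\|^2+(m(s')-m(s))\sup_{t_s\le\tau\le t_{s'}}\|(P_{s(\tau)}-P_{s'})f(\tau)\|.
\end{equation}
If (b) also holds, the supremum is at most $\sqrt{2(s'-s)}$ by \eqref{pyth}, and
\begin{equation}\label{defect}
0\le s'-s-\tfrac12\|(P_s-P_{s'})f(t_s)\|^2\le\sqrt{2(s'-s)}\,(m(s')-m(s)).
\end{equation}

\begin{proof}[Proof of Proposition \ref{blow}]
By \eqref{bih}, $\Gamma$ multiplies dimensions by $\alpha$, while $\dim\partial\Omega=1<\alpha$.
For every $n\ge8$ we can therefore find an evolution, with curve $\psi_n+R_n\gamma$, and a compact interval $I_0\subset(0,a)$, mapped into $\Omega$ by this curve, such that Lemma \ref{count} applies to $\Sigma\cap I_0$ with $\eps=n^{-2}$.
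Let $I$ be one of the intervals given by the lemma and let $\xi_n:=\xi_I$.
We set
\[
h_n:=|I|/n,\qquad r_n:=h_n^{1/\alpha},\qquad\vartheta_n:=h_n/r_n,
\]
and we choose $s_n\in\Sigma\cap I$ at distance at most $h_n/n$ from the left end of $I$.
The set $\Sigma_n:=[0,n-1]\cap(\Sigma-s_n)/h_n$ meets every closed subinterval of $[0,n-1]$ of length $1/n$.

We apply Lemma \ref{local} at $s_n$ with the load $w_n:=w(t_{s_n})$.
Property (4) follows from (b).
The radius of this family and a bound for its energy can be chosen independently of $I$.
Let $(\Gamma_n,\cR_n,v^n)$ be its rescaling by $r_n$.
By \eqref{defect} and (C), $0\le\sigma-\cR_n(\sigma)\le\sqrt2\,n^{\kappa+1/2}h_n^{\kappa-1/2}$ on $\Sigma_n$.
Since $\kappa-\frac12>1-\frac1\alpha$ and $\alpha<2$, we can take $I$ so short that $\rho_n\ge n$, $N_n(\rho_n)/\rho_n^2\le1/n$, $\vartheta_n\le1/n$, and
\begin{equation}\label{almost}
0\le\sigma-\cR_n(\sigma)\le\vartheta_n/n\qquad\text{for }\sigma\in\Sigma_n.
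\end{equation}
By monotonicity, $\cR_n(\sigma)\to\sigma$ for every $\sigma\ge0$.
Theorem \ref{comp} gives a critical limit $(\Gamma,v)$.
The contribution of $\psi_n$ to $\Gamma_n(\sigma)$ is at most $L\vartheta_n|\sigma|$, so $\Gamma$ is a tangent curve of $\gamma$.

Let now $k=1$ and $L>0$, and let us prove stationarity.
We may assume that $\xi_n\to\xi$, with $|\xi|\le L$.
Let $\nu$ be a unit vector orthogonal to $\xi$.
For $|\eps|<1$ we define $\psi_n^\eps:=\psi_n$ on $[0,s_n]$ and
\[
\psi^\eps_n(s_n+h_n\sigma):=\psi_n(s_n)+h_n\big(\sqrt{1-\eps^2}\,\sigma\xi+\eps L\varphi(\sigma)\nu\big)\qquad\text{for }\sigma\ge0.
\]
This function is $L$-Lipschitz, because $|\varphi'|\le1$ and $\nu\perp\xi$.
We regard $\Gamma_n$ as defined on the whole interval $J_n:=[-s_n/h_n,7]$, and we set $d_n(\sigma):=h_n^{-1}(\psi_n^\eps-\psi_n)(s_n+h_n\sigma)$ there.
These functions vanish for $\sigma\le0$ and are $2L$-Lipschitz, so that
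\begin{equation}\label{liponcurve}
|d_n(\sigma')-d_n(\sigma)|\le C\min\{|\sigma'-\sigma|,1\}\le C|\Gamma_n(\sigma')-\Gamma_n(\sigma)|.
\end{equation}
For the same reason there is a Lipschitz function $\Phi_0$ with compact support such that $\Phi_0(\Gamma(\sigma))=\max\{\sigma,0\}$ for $\sigma\le7$.
Given $\Phi$ as in the definition of stationarity, let
\[
X:=\eps L\Phi\nu+(\sqrt{1-\eps^2}-1)\Phi_0\xi.
\]
By (B), $d_n-X\circ\Gamma_n\to0$ uniformly on $J_n$.
As functions on the arcs $\Gamma_n(J_n)$, these differences are equi-Lipschitz by \eqref{liponcurve}, and they vanish outside a fixed disk.
We extend their components to $\R^2$, truncate them at their supremum norms, and multiply by a fixed cut-off function.
Adding $X$, we obtain equi-Lipschitz fields $X_n$, supported in a fixed disk, with $X_n\circ\Gamma_n=d_n$ on $J_n$ and $X_n\to X$ uniformly.
In particular, $\nabla X_n\to\nabla X$ weakly$^*$ in $L^\infty$.

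Fix $s\in[5,6]$ and $\sigma_n\in\Sigma_n$ with $\sigma_n\to s$.
Let $K_n$ and $K_n^\eps$ be the images of $[0,s_n+h_n\sigma_n]$ under $\psi_n+R_n\gamma$ and $\psi_n^\eps+R_n\gamma$, and let $x_n:=(\psi_n+R_n\gamma)(s_n)$.
For large $n$ the map
\[
\Theta_n(x):=x+h_nX_n((x-x_n)/r_n),\qquad\nabla\Theta_n=\mathrm{Id}+\vartheta_n\nabla X_n,
\]
is a bi-Lipschitz homeomorphism, is the identity outside a compact disk in $\Omega$, and maps $K_n$ onto $K_n^\eps$.
Thus $K_n^\eps\in\cK_L(\gamma)$, and it has the same measure as $K_n$.
Condition (b) at time $t_{s_n}$ and \eqref{almost} give
\[
\cE(w_n,K^\eps_n)-\cE(w_n,K_n)\ge-h_n(\sigma_n-\cR_n(\sigma_n))\ge-h_n\vartheta_n/n.
\]
On the other hand, if $u_n$ is a minimizer for $\cE(w_n,K_n)$, then $u_n\circ\Theta_n^{-1}\in\cA(w_n,K_n^\eps)$.
Changing variables and rescaling, we obtain
\[
\cE(w_n,K^\eps_n)-\cE(w_n,K_n)\le h_n\vartheta_n\cT(v^n_{\sigma_n},X_n)+Ch_n\vartheta_n^2.
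\]
Since $v^n_{\sigma_n}\to v_s$ strongly in $H^1_\loc$, we conclude that $\cT(v_s,X)\ge0$.
Dividing by $|\eps|$ and letting $\eps\to0^\pm$ gives $\cT(v_s,\Phi\nu)=0$.
\end{proof}

We now prove the main results, using three propositions from the next two sections.

\begin{proof}[Proof of Theorem \ref{main}]
If no $\delta$ works, Proposition \ref{blow} applies.
Its conclusion contradicts Proposition \ref{nostat} in case (i), Proposition \ref{noself} in case (ii), and Proposition \ref{nokoch} in case (iii).
The last assertion follows because $\dim\Sigma\le1-\delta/\alpha<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $\Gamma:=\psi+R\gamma$.
For almost every $s_0$ we have $\Gamma(s_0)\in\Omega$ and, by monotonicity, the derivative in \eqref{zero} exists and is finite.
If it is not zero, we can make it equal to $-1$ by multiplying $w$ by a constant.
For small $\rho$, Lemma \ref{local} then gives a local family with $\cR(s)=s+o(s)$.
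Theorem \ref{comp}, applied to its rescalings by $r_n\to0$, yields a critical tangent curve of $\gamma$.
This contradicts Proposition \ref{noself} or \ref{nokoch}, and proves \eqref{zero}.

For a strain $e$, let $\mu_e$ be the Stieltjes measure of $s\mapsto-\|P_se\|^2$ on $(0,a)$.
For each Borel set $B$, $e\mapsto\mu_e(B)$ is a nonnegative quadratic form bounded by $\|e\|^2$, hence it is continuous.
By \eqref{zero} and the separability of $H^1(\Omega)$, all the measures $\mu_{Ew}$ are concentrated on a single negligible set.
So the finite measure
\[
\mu:=\mu_{f(0)}+\int_{\{\dot f\ne0\}}\|\dot f(\tau)\|^{-1}\mu_{\dot f(\tau)}\,\de\tau
\]
is singular.
Writing $f(\tau)=f(0)+\int_0^\tau\dot f$ and using the Cauchy--Schwarz inequality, we get $\|(P_s-P_{s'})f(\tau)\|^2\le C\mu([s,s'])$ for all $\tau$.
Hence \eqref{ineq} gives
\[
s'-s\le C\mu([s,s'])+C\mu([s,s'])^{1/2}(m(s')-m(s))
\]
for $s<s'$ in $\Sigma\cap(0,a)$.
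For almost every $s$ the right-hand side is $o(s'-s)$ as $s'\downarrow s$.
Thus almost every point of $\Sigma$ is isolated from the right.
There are only countably many such points, so $\Sigma$ is negligible.
\end{proof}

\section{Critical curves in the scalar case}\label{scalar}
In this section $k=1$.
We identify $\R^2$ with the complex plane and denote by $\HH$ the upper half-plane.

\begin{proposition}\label{nostat}
No critical family is stationary.
\end{proposition}

\begin{proposition}\label{noself}
No tangent curve of a self-similar curve is critical.
\end{proposition}

We use the following classical facts \cite[Section 4.1]{Law}.
Let $\beta$ be a simple curve with $\beta(0)\in\R$ and $\beta(0,+\infty)\subset\HH$.
There is a unique conformal map $G_s\colon\HH\setminus\beta(0,s]\to\HH$ with $G_s(\zeta)=\zeta+2\tau(s)/\zeta+O(|\zeta|^{-2})$ at infinity.
If $\tau(s)=s$, then $W_s:=G_s(\beta(s))\in\R$ is continuous and $\partial_sG_s=2/(G_s-W_s)$.

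\begin{lemma}\label{loew}
For every critical family there are conformal maps $g_s\colon\R^2\setminus F_s\to\HH$, $s\ge0$, with $g_s(\infty)=\infty$, such that $W_s:=g_s(\Gamma(s))$ is continuous and
\begin{equation}\label{loeq}
v_s=\pm\pi^{-1/2}\im g_s,\qquad\partial_sg_s=\frac2{g_s-W_s}.
\end{equation}
\end{lemma}
\begin{proof}
The set $F_0\cup\{\infty\}$ is an arc on the sphere.
By Carath\'eodory's theorem \cite[Chapter 2]{Pom}, a conformal map of $\HH$ onto its complement extends continuously to the boundary, and each endpoint has exactly one preimage.
Let $g_0$ be the inverse of such a map, with $g_0(\infty)=\infty$.
Let $\beta:=g_0\circ\Gamma$ and $g_s:=G_s\circ g_0$.

Every point of $F_s$ is regular for the Dirichlet problem, so $v_s$ is continuous and is zero on $F_s$.
Since $|v_s|$ is subharmonic, \eqref{hardy} and \eqref{two} give $|v_s(z)|\le C(1+|z|)^{\alpha/2}$.
Koebe's growth theorem, transferred to $\HH$, gives $|g_s^{-1}(re^{i\theta})|\le Cr^2/\sin^2\theta$ for $r\ge1$.
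By odd reflection $v_s\circ g_s^{-1}=\sum_{j\ge1}a_jr^j\sin j\theta$, and
\[
|a_j|r^j\le Cjr^\alpha\int_0^\pi(\sin\theta)^{1-\alpha}\,\de\theta\qquad\text{for }r\ge1.
\]
As $\alpha<2$, we have $a_j=0$ for $j\ge2$, that is, $v_s=c_s\im g_s$.
Since $\nabla(v_s-v_0)\in L^2(\R^2)$ and $G_s'\to1$ at infinity, $c_s=c$ does not depend on $s$.

Both $\int\nabla v_0\cdot\nabla(\chi v_0)$ and $\int\nabla v_0\cdot\nabla(\chi v_s)$ are zero.
Hence property (3) can be written as
\[
2s=\int_{\R^2}(v_s\nabla v_0-v_0\nabla v_s)\cdot\nabla\chi
=c^2\int_\HH(\im G_s\,\nabla y-y\nabla\im G_s)\cdot\nabla(\chi\circ g_0^{-1}),
\]
where $y:=\im\zeta$.
Away from $\beta[0,s]$, the field in the last integral is smooth up to $\R$, is divergence free, and vanishes on $\R$.
The integral is therefore equal to $\int(y\,\partial_r\im G_s-\im G_s\,\partial_ry)\,\de\cH^1$ over any large semicircle, which is $2\pi\tau(s)$ by the expansion of $G_s$.
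Thus $c\ne0$ and $\tau(s)=s/(\pi c^2)$.
Replacing $g_0$ with $\sqrt\pi|c|g_0$, we obtain $\tau(s)=s$ and \eqref{loeq}.
\end{proof}

\begin{lemma}\label{rough}
Let $W$ be as in Lemma \ref{loew}, let $I\subset(0,+\infty)$ be an open interval, and let $U$ be an open disk containing $W(I)$.
Let $Q(s,\omega)$ be holomorphic in $\omega\in U$, with $\partial_\omega^jQ\in C^1(I\times U)$ for all $j\ge0$.
If $Q(s,W_s)=0$ for all $s\in I$, then $Q=0$ on $I\times U$.
\end{lemma}
\begin{proof}
We first show that $W$ is Lipschitz on no interval.
For $s<s'$, the number $\re g_s(\Gamma(s'))$ belongs to $W([s,s'])$.
Otherwise, by \eqref{loeq}, $\re g_\sigma(\Gamma(s'))$ would move away from this interval as $\sigma\uparrow s'$, whereas it tends to $W_{s'}$.

Suppose that $W$ is Lipschitz on a right neighborhood of $s$.
We center the family at $s$ and rescale it by $r_n\to0$.
By \eqref{two} and Theorem \ref{comp}, a subsequence converges to a critical family $(\hat\Gamma,\hat v)$, with conformal maps $\hat g_\sigma$.
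Let
\[
g^n(z):=r_n^{-\alpha/2}\big(g_s(\Gamma(s)+r_nz)-W_s\big).
\]
Then $\im g^n\to\im\hat g_0$ by \eqref{loeq}, so that $g^n\to\hat g_0$ locally uniformly outside $\hat F_0$, up to real additive constants.
By the preceding observation, $\re g^n=O(r_n^{\alpha/2})$ on $\Gamma_n[1,2]$.
Hence $\hat g_0$ maps $\hat\Gamma[1,2]$ into a vertical line, which is impossible for a set of dimension $\alpha$.

Assume now that $\partial_\omega^jQ(s,W_s)=0$ on $I$.
If $\partial_\omega^{j+1}Q(s,W_s)\ne0$ for some $s\in I$, the implicit function theorem, applied to the real or to the imaginary part of $\partial^j_\omega Q$, shows that $W$ is $C^1$ near $s$.
This has just been excluded.
By induction all derivatives of $Q(s,\cdot)$ vanish at $W_s$, and the conclusion follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nostat}]
Suppose that $(\Gamma,v)$ is stationary.
The function $\varphi\circ\Gamma^{-1}$ is Lipschitz on $\Gamma(\R)$, as in \eqref{liponcurve}.
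It equals $1$ near $\Gamma(2)$, and $0$ near $\Gamma(5)$ and near infinity.
So it has a Lipschitz extension $\Phi$ with compact support which equals $1$ on a disk centered at $\Gamma(2)$ and $0$ on a disk centered at $\Gamma(5)$.

By \eqref{loeq}, $\cT(v_s,X)=-\frac1\pi\re\int(g_s')^2\,\bar\partial X$.
We change variables by means of $z:=g_5^{-1}$.
In $\HH$ we set
\[
\tilde\Phi:=\Phi\circ z,\qquad q:=\nu/z',\qquad\varrho:=q\,\bar\partial\tilde\Phi=\bar\partial(q\tilde\Phi),
\]
and we write $H_s:=g_s\circ z$.
Then $\int_\HH|\varrho|=\int|g_5'|^2|\bar\partial\Phi|<+\infty$, and stationarity reads
\begin{equation}\label{stat}
\re\int_\HH(H_s')^2\varrho=0\qquad\text{for }s\in[5,6].
\end{equation}
The support of $\tilde\Phi$ is a compact subset of $\overline\HH\setminus\{W_5\}$.
Let $U$ be a small disk centered at $W_5$, at positive distance from it.
The maps $H_s$ solve the differential equation in \eqref{loeq} with $H_5(\zeta)=\zeta$.
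Hence, for $s$ close to $5$, they are holomorphic and $C^1$ in $s$ on a neighborhood of this support, they take values away from $\overline U$ there, and $W_s\in U$.
For $\omega\in U$ we define
\[
Q_0(s,\omega):=\int_\HH\frac{(H_s')^2\varrho}{(H_s-\omega)^2},\qquad Q(s,\omega):=Q_0(s,\omega)+\overline{Q_0(s,\bar\omega)}.
\]
Since $\partial_sH_s'=-2H_s'/(H_s-W_s)^2$, differentiating \eqref{stat} gives $Q(s,W_s)=0$.
By Lemma \ref{rough} and continuity, $Q(5,\cdot)=0$ in $U$.

Consider the Cauchy transform, with respect to area,
\[
\mathcal C(\omega):=\frac1\pi\int_\HH\Big(\frac{\varrho(\zeta)}{\omega-\zeta}+\frac{\overline{\varrho(\zeta)}}{\omega-\bar\zeta}\Big).
\]
In $U$ we have $\mathcal C'=-Q(5,\cdot)/\pi=0$.
In $\HH$ we have $\bar\partial\mathcal C=\varrho$ in the sense of distributions, so $\mathcal C-q\tilde\Phi$ is holomorphic there.
This function is constant on $U\cap\HH$, hence on $\HH$.

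Let $\zeta_*\in\R$ satisfy $z(\zeta_*)=\Gamma(2)$.
Near $\zeta_*$ we have $\tilde\Phi=1$ and $\varrho=0$.
Therefore $\mathcal C$ is holomorphic in a full neighborhood of $\zeta_*$, and $q=\nu/z'$ extends holomorphically to it.
Near a real point where $q\ne0$, the map $z$ extends conformally across $\R$.
Then $F_5=z(\R)$ contains an analytic arc, although all its subarcs have dimension $\alpha$.
This contradiction concludes the proof.
\end{proof}

The next lemma shows that any arc of a critical curve determines its whole past.
The computation of the residue is the usual transformation rule for half-plane capacity \cite[Section 4.6]{Law}.

\begin{lemma}\label{past}
If two critical curves $\Gamma$ and $\tilde\Gamma$ coincide on $[0,\ell]$, then $F_0=\tilde F_0$.
\end{lemma}
\begin{proof}
Fix $s_1\in(0,\ell)$, a small disk $U$ centered at $W_{s_1}$, and $s\ge s_1$ close to $s_1$.
By \eqref{bih}, $F_s$ and $\tilde F_s$ coincide in a fixed neighborhood of $\Gamma(s_1)$.
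Hence $\Psi_s:=\tilde g_s\circ g_s^{-1}$ extends by reflection to a conformal map on a neighborhood of $\overline U$, with $\Psi_s(W_s)=\tilde W_s$ and $\Psi_s'(W_s)>0$.
Near $\partial U$ it is obtained from $\Psi_{s_1}$ by composition with the flows of the two equations \eqref{loeq}.
So it is $C^1$ in $s$ there, and
\[
\partial_s\Psi_s(\omega)=\frac2{\Psi_s(\omega)-\tilde W_s}-\frac{2\Psi_s'(\omega)}{\omega-W_s}.
\]
By Cauchy's formula, $\Psi_s$ and all its derivatives are $C^1$ in $(s,\omega)$ throughout $U$, and $\partial_s\Psi_s$ is holomorphic in $U$.
The residue $2/\Psi_s'(W_s)-2\Psi_s'(W_s)$ of the right-hand side must then vanish, so $\Psi_s'(W_s)=1$.
By Lemma \ref{rough}, applied to $\Psi_s'(\omega)-1$, the map $\Psi_s$ is the translation by a real number $c$.
Thus $g_s^{-1}(\omega)=\tilde g_s^{-1}(\omega+c)$ in $U\cap\HH$, and hence in $\HH$.
The two maps have the same image, so $F_s=\tilde F_s$.
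It remains to remove the common arc $\Gamma(0,s]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noself}]
Choose interior words $p$ and $q$ such that $A_p[0,\ell]$ and $A_q[0,\ell]$ are disjoint.
Replacing them with $pp$ and $qq$, we may assume that $S_p$ and $S_q$ preserve orientation.
If $\gamma$ has a critical tangent curve, then $\Gamma^p$ and $\Gamma^q$ are critical by Lemma \ref{periodic}.
They coincide on $[0,\ell]$ and are parametrized by $\cH^\alpha$, so Lemma \ref{past} shows that they coincide on $(-\infty,\ell]$.
Their common restriction $\Gamma$ satisfies both $\Gamma\circ A_p=S_p\circ\Gamma$ and $\Gamma\circ A_q=S_q\circ\Gamma$.

The linear parts commute, so $A_p\circ A_q=A_q\circ A_p+d$ and $S_p\circ S_q=S_q\circ S_p+z_*$ for some constants $d$ and $z_*$.
We have $d\ne0$, because $A_p$ and $A_q$ have different fixed points, and by symmetry we may assume $d<0$.
It follows that $\Gamma(s+d)=\Gamma(s)+z_*$ for $s\le0$.
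Hence $|\Gamma(nd)|=n|z_*|$ for all $n\ge1$, which contradicts \eqref{bih} since $\alpha>1$.
\end{proof}

\section{The case of planar elasticity}\label{linel}
In this section $k=2$ and $\gamma$ is the von Koch curve, which by scaling we may assume to join $0$ to $1$.
Thus $\alpha=\log4/\log3<1.27$.
Its four similarities are numbered in the order of the curve.

\begin{proposition}\label{nokoch}
No tangent curve of the von Koch curve is critical.
\end{proposition}

The word $3$ is interior and $A_3$ fixes $2\ell/3$.
Let $F$ be the image of $\Gamma^3(-\infty,2\ell/3]$ under the reflection $z\mapsto1-\bar z$.
By the symmetry of the curve,
\begin{equation}\label{F}
F=\{z_0\}\cup\bigcup_{j\in\mathbb Z}S_2^j(\gamma[\ell/2,\ell]),\qquad S_2(z)=\frac{1+e^{i\pi/3}z}3,\qquad z_0=\frac{5+i\sqrt3}{14}.
\end{equation}
We write $z=z_0+e^{\tau+i\theta}$ and we rotate the plane $(\tau,\theta)$ by setting
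\[
x:=\frac{\theta+b\tau}{\sqrt{1+b^2}},\qquad y:=\frac{\tau-b\theta}{\sqrt{1+b^2}},\qquad b:=\frac\pi{3\log3}\approx0.9532.
\]
We show in Proposition \ref{strip} that a branch of $\log(z-z_0)$ maps $\R^2\setminus F$ onto an open subset $D$ of a strip $\Pi=\{x_0<x<x_0+d\}$ with $d<5.17$.

If $v=e^\tau\phi$, then $\Delta_z^2v=e^{-3\tau}\cL\phi$, where
\[
\cL:=(\partial_\tau^2+\partial_\theta^2)^2-2\partial_\tau^2+2\partial_\theta^2+1.
\]
Let $\cB$ be the bilinear form of $\cL$ on $H^2_0(\Pi)$.
The following weighted estimate is of Saint-Venant type.

\begin{lemma}\label{weight}
There are $c,\eps>0$ with the following property.
Let $h=h(y)$ be smooth and bounded, and assume that $a:=-h'$ satisfies $0\le a\le\frac12$ and $|a'|+|a''|+|a'''|\le\eps$.
Then
\[
\cB(\phi,e^{2h}\phi)\ge c\,\|e^h\phi\|^2_{H^2(\Pi)}\qquad\text{for all }\phi\in H_0^2(\Pi).
\]
\end{lemma}
\begin{proof}
Let $g:=e^h\phi$ and $\beta:=(1-b^2)/(1+b^2)\in(0.047,0.049)$.
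In the new coordinates
\[
\cL=\Delta^2+2\beta\partial_x^2-2\beta\partial_y^2-\tfrac{8b}{1+b^2}\partial_x\partial_y+1,
\]
and conjugation by $e^h$ replaces $\partial_y$ with $\partial_y+a$.
Integrating by parts, we find that $\cB(\phi,e^{2h}\phi)$ differs by at most $C\eps\|g\|^2_{H^2}$ from
\begin{multline*}
\mathcal Q(g):=\int_\Pi\Big((\Delta g)^2-(2a^2+2\beta)g_x^2-(6a^2-2\beta)g_y^2\\
+\tfrac{8b}{1+b^2}g_xg_y+(1-2\beta a^2+a^4)g^2\Big).
\end{multline*}
Since $a^2\le\frac14$,
\[
\mathcal Q(g)\ge\int_\Pi\big((\Delta g)^2-0.6\,g_x^2-1.41\,g_y^2+0.99\,g^2\big)-4\Big|\int_\Pi g_xg_y\Big|.
\]
We take the Fourier transform in $y$.
At a frequency $\xi$, let $G\in H^2_0(x_0,x_0+d)$ be the transform, normalized by $\int|G|^2=1$, and let $m:=\im\int G'\bar G$.
Wirtinger's inequality for $G'$, which is periodic with mean zero, and the Poincar\'e inequality for $e^{-imx}G$ give
\[
\int|G''|^2\ge\frac{4\pi^2}{d^2}\int|G'|^2,\qquad\int|G'|^2\ge m^2+\frac{\pi^2}{d^2},\qquad\text{where }\frac{\pi^2}{d^2}>0.365.
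\]
With $t:=\xi^2$, the contribution of this frequency is therefore at least
\begin{multline*}
(0.86+2t)(m^2+0.365)+t^2-1.41\,t+0.99-4|\xi m|\\
\ge t^2-0.68\,t+1.3-\frac{4t}{0.86+2t}.
\end{multline*}
The last fraction is at most $0.76+0.7\,t$, because $1.4\,t^2-1.878\,t+0.6536$ has negative discriminant.
What remains is $t^2-1.38\,t+0.54\ge0.06$.
Hence $\mathcal Q(g)\ge0.06\|g\|_{L^2}^2$.
By interpolation we also have $\mathcal Q(g)\ge\frac12\|\Delta g\|^2_{L^2}-C\|g\|^2_{L^2}$.
So $\mathcal Q$ is coercive on $H^2_0(\Pi)$, uniformly in $h$, and it is enough to choose $\eps$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nokoch}]
Suppose that a tangent curve is critical.
By Lemma \ref{periodic} and \eqref{two}, there is a solution $v$ for $F$ in $\R^2$ with
\begin{equation}\label{low}
\int_{B_r(z_0)}|\nabla^2v|^2\ge c\,r^\alpha\qquad\text{for all }r>0.
\end{equation}
Let $\chi\in C_c^\infty(\R^2)$ be equal to $1$ near $z_0$ and let $\phi:=e^{-\tau}\chi v$.
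By \eqref{hardy}, $\phi\in H^2_0(D)\subset H^2_0(\Pi)$.
In $\Pi$ we have $y=\sqrt{1+b^2}\,\tau+O(1)$, so $\cL\phi=0$ in $D\cap\{y<y_0+1\}$ for some $y_0$.

We choose functions $h_j$ as in Lemma \ref{weight}, vanishing for $y\ge y_0$.
As $y$ decreases, $-h_j'$ rises slowly to $\frac12$ in a way that does not depend on $j$, keeps this value down to $y=-j$, and then returns slowly to $0$.
The function $(e^{2h_j}-1)\phi$ belongs to $H^2_0(D)$ and is supported in $\{y\le y_0\}$.
Hence $\cB(\phi,e^{2h_j}\phi)=\cB(\phi,\phi)$, and Lemma \ref{weight} bounds $e^{h_j}\phi$ in $H^2$.
Letting $j\to\infty$, we obtain
\[
\int_{D\cap\{y<y_0\}}e^{-y}\big(\phi^2+|\nabla\phi|^2+|\nabla^2\phi|^2\big)<+\infty.
\]
In the original variables this implies $\int_{B_r(z_0)}|\nabla^2v|^2\le Cr^{\sqrt{1+b^2}}$ for small $r$.
Since $\sqrt{1+b^2}>1.38>\alpha$, we have a contradiction with \eqref{low}.
\end{proof}

\section{Appendix}
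We prove here the two auxiliary results used above.

\begin{proposition}\label{dual}
For every compact set $K\subset\overline\Omega$ with zero area, $V(K)=Y(K)^\perp$.
\end{proposition}
\begin{proof}
Let $u\in\cA(0,K)$ and $e\in Y(K)$.
If $\eta$ is smooth, vanishes near $K$, and equals $1$ near the support of $e$, then $\eta u\in\cA(0,\emptyset)$ and $\langle e,Eu\rangle=\langle e,E(\eta u)\rangle=0$.

Conversely, let $e\perp Y(K)$ and let $U_j$ be the $1/j$-neighborhood of $K$ in $\Omega$.
Since $V(\emptyset)^\perp\cap L^2(U_j)^\perp\subset Y(K)$, the strain $e$ lies in the closure of $V(\emptyset)+L^2(U_j)$.
So there are $u_j\in\cA(0,\emptyset)$ with $\|Eu_j-e\|_{\Omega\setminus U_j}\to0$.
Let $U$ be a component of $\Omega\setminus K$.
By the Poincar\'e or Korn inequality, there are constants or infinitesimal rigid motions $a_j$ such that $u_j-a_j$ converges in $H^1$ on every Lipschitz subdomain of $U$ at positive distance from $K$.
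If $\partial U$ meets $\partial_D\Omega\setminus K$, the traces on an arc show that $a_j$ converges, and we may take $a_j=0$.
The limits define $u\in\cA(0,K)$ with $Eu=e$.
\end{proof}

\begin{proposition}\label{strip}
Let $F$ be as in \eqref{F}.
A branch of $\log(z-z_0)=\tau+i\theta$ maps $\R^2\setminus F$ into the strip $-1.44<\theta+b\tau<2\pi-0.59$, whose width is $(2\pi+0.85)/\sqrt{1+b^2}<5.17$.
\end{proposition}
\begin{proof}
Let $z_1:=S_2(1)=\frac12+\frac{i\sqrt3}6$.
The von Koch curve lies in the triangle with vertices $0$, $1$, $z_1$.
Applying $S_3$ and $S_4$, we see that $\gamma[\ell/2,\ell]$ lies in the triangle $\triangle$ with vertices $z_1$, $\frac23$, $1$.
On $\triangle$ we take $|\theta|<\pi/2$ and we estimate $\omega:=\theta+b\tau$.

Along a line which does not contain $z_0$ we have $\tau=\text{const}-\log\cos(\theta-\theta_0)$, so $\omega$ is a convex function of $\theta$.
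Along a ray from $z_0$ it is monotone.
Hence the maximum of $\omega$ on $\triangle$ is attained at a vertex, and
\begin{gather*}
\omega(z_1)=\omega(1)=-\arctan\tfrac{\sqrt3}9+\tfrac b2\log\tfrac37\approx-0.594,\\
\omega(\tfrac23)=-\arctan\tfrac{3\sqrt3}{13}-\tfrac\pi3\approx-1.427.
\end{gather*}
The line through $z_1$ and $\frac23$ separates $z_0$ from the interior of $\triangle$, which gives $e^\tau\cos(\theta-\frac\pi6)\ge\frac{5\sqrt3}{42}$ on $\triangle$.
Minimizing in $\theta$, we get
\[
\omega\ge\tfrac\pi6+b\log\tfrac{5\sqrt3}{42}-\arctan\tfrac1b+\tfrac b2\log(1+b^{-2})\approx-1.437.
\]
Thus $-1.44<\omega<-0.59$ on $\triangle$.

In the plane $(\tau,\theta)$ the map $S_2$ is the translation by $(-\log3,\pi/3)$.
It preserves $\omega$ and takes one end of the lift of $\gamma[\ell/2,\ell]$ to the other.
Therefore $F\setminus\{z_0\}$ lifts to a curve which runs along the whole strip $-1.44<\omega<-0.59$.
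The set $\R^2\setminus F$ is simply connected, and its image under a branch of the logarithm avoids all the translates of this curve by multiples of $2\pi$ in $\theta$.
So the image lies between two consecutive translates, and the conclusion follows by choosing the branch.
\end{proof}

\end{document}
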